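# An Asymptotically Sharp Volume Bound on the Average Convergence Rate of Search along Isotropic Random Directions

Claude

*Autonomous unpublished manuscript*

**Abstract**—Adaptive generators can give an evolutionary algorithm a positive average convergence rate (ACR). This paper asks how large that rate can be on a given landscape. In each generation the algorithm draws $\lambda$ fresh isotropic Gaussian directions and moves a parent by a linear combination of them. The coefficients may be arbitrary real numbers, chosen with full knowledge of the objective. Let the objective be $\alpha$-Hölder on a compact convex domain, and let its $\varepsilon$-optimal set have volume $O(\varepsilon^\kappa)$. For bounded runs from non-optimal starting points, the upper limit of the ACR is proven to be at most $(1+o(1))\lambda/(2\kappa)$ as $\alpha\kappa\to\infty$ with $\lambda$ fixed. The error term does not depend on the dimension or on the shape of the optimal set. If the coefficients are restricted as in standard evolution strategies, $\lambda/2$ is replaced by the maximal progress rate of the infinite-dimensional sphere model. The sphere function attains these bounds asymptotically.

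**Index Terms**—evolutionary algorithms, continuous optimization, convergence rate, progress rate, drift analysis, reverse hypercontractivity

## I. INTRODUCTION

How fast can an evolutionary algorithm (EA) converge on a given problem if its adaptation is perfect? A convenient measure of speed is the average convergence rate (ACR) of He and Lin [1],

$$R_t=1-(e_t/e_0)^{1/t},\tag{1}$$

where $e_t$ is the expected approximation error after $t$ generations.

Chen and He [2] studied (1) for continuous problems with finitely many optima. They showed that the ACR of a landscape-invariant generator with bounded density tends to zero, because the volume of the promising region vanishes. A positive-adaptive generator keeps the ACR away from zero. They proposed the estimation of bounds on the ACR as future work.

Two methods are available for upper bounds. One follows the distance to a fixed optimum. It does not control the error when the optima form a continuum and the algorithm may approach any of them. The other counts the possible outcomes of selection. It does not apply when a step is computed from real fitness values. Both difficulties occur together when, for example, an over-parameterized model is trained by a value-based evolution strategy (ES).

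This paper shows that the volume of the promising region limits adaptive generators too, and it finds the best asymptotic constant. Consider an EA that moves a parent along $\lambda$ fresh isotropic Gaussian directions per generation. Let $f$ be $\alpha$-Hölder on a compact convex domain, and let the set of points with error at most $\varepsilon$ have volume $O(\varepsilon^\kappa)$. If the run is bounded and does not start at an optimum, then

$$\limsup_{t\to\infty}R_t\le\frac{\varphi+o(1)}{\kappa}\qquad(\alpha\kappa\to\infty,\ \lambda\text{ fixed}).\tag{2}$$

Here $\varphi\le\lambda/2$ is the maximal progress rate of the same selection and recombination scheme in the sphere model. The sphere function attains (2). So among landscapes with a given large volume exponent, the sphere is asymptotically an easiest one.

The bound holds for each function separately, and for every rule that chooses step sizes, weights and survivors. The optimal set may be singular or fractal. In particular, exact line search gains asymptotically at most $1/2$ in log-volume per random direction.

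The proof constructs a potential function for an arbitrary target set. Up to a small remainder, its change in one generation is bounded by the progress formula of the sphere model, simultaneously for all real weights.

Section II reviews earlier work. Section III describes the algorithms. Section IV proves the bound. Section V shows that it is sharp and applies it to singular and fractal problems. Section VI concludes.

## II. RELATED WORK

Rechenberg [3] and Beyer [4] computed progress rates on the sphere in the limit of infinite dimension. Arnold [5] treated weighted recombination, and Akimoto, Auger and Hansen [6] extended that analysis to convex quadratic functions. The values of $\varphi$ for standard strategies come from this literature.

Jebalia, Auger and Liardet [7] proved that no (1+1)-ES approaches a fixed point faster than the optimal scale-invariant strategy on the sphere. Jägersküpper [8] proved lower bounds, linear in the dimension, on the time needed to approach a point by isotropic sampling. He also treated search along random lines [9]. These are the closest earlier results. The present paper replaces the point by an arbitrary compact set and the dimension by a volume exponent.

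Teytaud and Gelly [10] and Fournier and Teytaud [11] bounded the speed of comparison-based algorithms by the branching factor of selection. Their argument allows more general generators than ours, but it needs finitely many outcomes per generation.

Stich, Müller and Gärtner [12] and Nesterov and Spokoiny [13] proved convergence guarantees for value-based methods with random directions. Salimans et al. [14] used such a method to train neural networks. Zabinsky and Smith [15] and Glasmachers [16] used the volume of sublevel sets as a measure of progress.

Liu, van Handel and Verdú [17] proved converse theorems in information theory by smoothing an indicator function and controlling its logarithm through reverse hypercontractivity. Our potential starts from that idea. Lemma 1 below uses the Szegő kernel estimate for the unit ball [18], and Lemma 2 adapts the proof of the level-$k$ inequalities [19].

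## III. DEFINITIONS AND SCOPE

### A. Definitions

The problem is to minimize a continuous function $f$ on a compact convex set $\mathcal D\subset\mathbb R^d$ with nonempty interior. Write $e(x)=f(x)-\min_{\mathcal D}f$.

*Definition 1:* A number $\kappa>0$ is a *volume exponent* of $f$ if

$$\operatorname{vol}\{x\in\mathcal D: e(x)\le\varepsilon\}=O(\varepsilon^\kappa)\quad\text{as }\varepsilon\to0.$$

*Definition 2:* A *weight set* is a nonempty closed set $\mathcal W\subset\mathbb R^\lambda$ of one of two types. A *plus* set contains $0$. A *comma* set consists of vectors of one common positive length. The *progress rate* of $\mathcal W$ is

$$\varphi(\mathcal W)=\sup_{u\ge0}\ \mathbb E\sup_{w\in\mathcal W}\Big(u\langle w,N\rangle-\frac{u^2}{2}\|w\|^2\Big),\qquad N\sim\mathcal N(0,I_\lambda).\tag{3}$$

Completing the square gives $0\le\varphi(\mathcal W)\le\lambda/2$.

**Algorithm 1** An EA with isotropic random directions

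1. Initialize a finite population $X_0\subset\mathcal D$. For $t=0,1,\dots$, repeat steps 2–6.
2. Choose a parent $x_t\in X_t$ and a step size $\sigma_t>0$.
3. Draw a $d\times\lambda$ matrix $Z_t$ of independent standard normal entries, independently of the past.
4. Evaluate $f$ at any points of the affine subspace $x_t+Z_t\mathbb R^\lambda$.
5. Let $Y_t=\{x_t+\sigma_tZ_tw:w\in\mathcal W\}$.
6. Select a finite nonempty population $X_{t+1}$ from $X_t\cup Y_t$ for a plus set, or from $Y_t$ for a comma set.

Each choice may depend measurably on $f$, on everything drawn so far and on additional randomness. No Markov property is assumed.

Let $\hat e_t$ be the least error of a point of $\mathcal D$ that belongs to $X_0$, or is evaluated or selected in the first $t$ generations. The ACR is (1) with $e_t=\mathbb E\hat e_t$. A run is *bounded* if $\bigcup_tX_t$ is bounded. This is automatic when infeasible individuals are rejected, as in [2].

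*Definition 3:* The *spent variance* of an initial individual is $s(x)=0$. That of a child $x_t+\sigma_tZ_tw$ is $s(x_t)+\sigma_t^2\|w\|^2$.

### B. Algorithms Covered

Table I lists some instances. A mutation-only EA with any population size fits the first row if each offspring is counted as one generation. In the third row, the weights $w_i$ and the order statistics $N_{(i)}$ are sorted in the same order.

TABLE I: Weight sets and progress rates.

| Algorithm | $\mathcal W$ | $\varphi(\mathcal W)$ |
|---|---|---|
| (1+1)-ES, mutation-only EAs | $\{0,1\}$ | $\approx0.202$ |
| $(1,\lambda)$-ES | coordinate unit vectors | $\frac12(\mathbb E\max_iN_i)^2$ |
| Weighted recombination | permutations of $w$ | $(\sum_iw_i\mathbb EN_{(i)})^2/(2\lVert w\rVert^2)$ |
| Value-based ES, line or subspace search | $\mathbb R^\lambda$ | $\lambda/2$ |

The last row includes the methods of [12]–[14] in their versions without momentum. A fixed positive definite covariance matrix is covered by a linear change of coordinates, which preserves Hölder and volume exponents. Covariance adaptation, reuse of earlier directions and crossover between different parents are not covered.

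## IV. GENERAL ANALYSES

### A. Gaussian Inequalities

Let $\gamma$ be the standard Gaussian measure on $\mathbb R^d$. Let $G\sim\gamma$, and let $Z$ be an independent standard Gaussian $d\times\lambda$ matrix. Norms $\|\cdot\|_p$ of functions refer to $\gamma$. Define

$$P_vg(x)=\mathbb E\,g(x+\sqrt v\,G),\qquad T_\rho F(z)=\mathbb E\,F(\rho z+\sqrt{1-\rho^2}\,G).$$

The operator $T_\rho$ multiplies Hermite components of degree $n$ by $\rho^n$. If $Y$ is independent of $G$ and has density $\ell$ with respect to $\gamma$, then $\rho Y+\sqrt{1-\rho^2}\,G$ has density $T_\rho\ell$.

For a law $\nu=\ell\gamma$ with mean $\bar\nu$, put

$$H(\nu)=\int\ell\ln\ell\,d\gamma,\qquad H_0(\nu)=H(\nu)-\tfrac12\|\bar\nu\|^2 .$$

The number $H_0(\nu)$ equals $H$ of the centred law. It is therefore nonnegative and invariant under translation. Jensen's inequality gives $H(\nu)\le\ln\|\ell\|_2^2\le\|\ell-1\|_2^2$.

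We use four known facts.

**(G1)** Gibbs' inequality: $\int F\,d\nu\le H(\nu)+\ln\int e^F d\gamma$.

**(G2)** Hypercontractivity and entropy decay [20], [21]: for $0\le\rho\le1$,

$$\|T_\rho F\|_2\le\|F\|_{1+\rho^2},\qquad H((T_\rho\ell)\gamma)\le\rho^2H(\ell\gamma).$$

**(G3)** Reverse hypercontractivity [22], with exponents $0$ and $\vartheta\in(0,1)$: for bounded $g\ge0$ and $\tau>0$,

$$\vartheta^{-1}\ln P_\tau(g^\vartheta)\le P_{(1-\vartheta)\tau}\ln P_{\vartheta\tau}g .$$

**(G4)** The dual form of Talagrand's transport inequality [23], [24]: for continuous $F$ and standard Gaussian $N$,

$$\ln\mathbb Ee^{F(N)}\le\mathbb E\sup_y\{F(N+y)-\|y\|^2/2\},$$

provided that the supremum is integrable.

### B. Distribution of a Selected Step

The first lemma replaces the counting of selection outcomes. It shows that a choice among a continuum of weights has a bounded effect after Gaussian smoothing, in every dimension.

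*Lemma 1:* Let $\mathcal E$ be an event of positive probability determined by $Z$. Let $w=w(Z)$ be measurable, with $\|w\|^2\le h<1$ on $\mathcal E$. Conditionally on $\mathcal E$, the vector $Zw+\sqrt{1-\|w\|^2}\,G$ has a density $\ell$ with respect to $\gamma$, and

$$\|\ell\|_2^2\le(1-h)^{-\lambda}/\Pr(\mathcal E).$$

*Proof:* Let $F$ be a polynomial with Hermite components $F_n$. For deterministic $w$ with $\|w\|<1$, put

$$Q(w)=\mathbb E\big[F(Zw+\sqrt{1-\|w\|^2}\,G)\mid Z\big].$$

Let $z_1,\dots,z_\lambda$ be the columns of $Z$. The map $F\mapsto Q$ sends the Hermite generating function $\exp(\langle\zeta,z\rangle-\|\zeta\|^2/2)$ to

$$\prod_i\exp\big(w_i\langle\zeta,z_i\rangle-w_i^2\|\zeta\|^2/2\big).$$

Comparing powers of $\zeta$ gives a finite expansion $Q(w)=\sum_{\mathbf n}w^{\mathbf n}Q_{\mathbf n}(Z)$ over multi-indices $\mathbf n=(n_1,\dots,n_\lambda)$. Each $Q_{\mathbf n}$ has Hermite degree exactly $n_i$ in $z_i$, so these coefficients are orthogonal.

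For $w\ne0$ we have $Q(w)=(T_{\|w\|}F)(Zw/\|w\|)$. Hence

$$\sum_{\mathbf n}w^{2\mathbf n}\,\mathbb EQ_{\mathbf n}^2=\sum_n\|w\|^{2n}\|F_n\|_2^2 .$$

It follows that $\mathbb EQ_{\mathbf n}^2=M_{\mathbf n}\|F_{|\mathbf n|}\|_2^2$, where $M_{\mathbf n}$ is the multinomial coefficient.

There are $K_n=\binom{n+\lambda-1}{n}$ multi-indices with $|\mathbf n|=n$. The Cauchy–Schwarz inequality gives

$$Q(w)^2\le\Big(\sum_{\mathbf n}K_{|\mathbf n|}M_{\mathbf n}w^{2\mathbf n}\Big)\Big(\sum_{\mathbf n}\frac{Q_{\mathbf n}^2}{K_{|\mathbf n|}M_{\mathbf n}}\Big).$$

The first factor equals $(1-\|w\|^2)^{-\lambda}$. The second does not depend on $w$ and has mean $\|F\|_2^2$. Thus

$$\mathbb E\sup_{\|w\|<1}(1-\|w\|^2)^\lambda Q(w)^2\le\|F\|_2^2.\tag{4}$$

For fixed $Z$ and $w$, the map $F\mapsto Q(w)$ is continuous on $L^2(\gamma)$. Fatou's lemma therefore extends (4) to all $F\in L^2(\gamma)$. For the random weight $w(Z)$, we obtain

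$$\big|\mathbb E[Q(w(Z))\mid\mathcal E]\big|^2\le(1-h)^{-\lambda}\|F\|_2^2/\Pr(\mathcal E).$$

The Riesz representation theorem gives the claim. ∎

The second lemma shows that strong smoothing leaves little of a law except its mean.

*Lemma 2:* Let $\ell$ be a density with $\|\ell\|_2^2\le e^L$, where $L\ge1$. For $0\le\rho\le1$, the law $\nu=(T_\rho\ell)\gamma$ satisfies

$$H(\nu)\le\rho^2L,\qquad H_0(\nu)\le140\,\rho^4L^2 .$$

*Proof:* We have $H(\ell\gamma)\le L$, so (G2) gives the first inequality. The mean $m$ of $\ell\gamma$ satisfies $\|m\|^2\le2L$.

The centred law has density $\ell_0(z)=\ell(z+m)e^{-\langle m,z\rangle-\|m\|^2/2}$. A change of variables and Hölder's inequality give

$$\int\ell_0^{3/2}d\gamma=e^{\|m\|^2/4}\int\ell^{3/2}e^{-\langle m,z\rangle/2}d\gamma\le e^{3L/4+3\|m\|^2/4}\le e^{9L/4}.$$

Put $q=1/(9L)$. Jensen's inequality under $\ell_0\gamma$ gives $\int\ell_0^{1+q}d\gamma\le e^{9Lq/2}$. By (G2), $\|T_{\sqrt q}\,\ell_0\|_2^2\le e$.

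The function $\ell_0-1$ has no Hermite components of degree $0$ or $1$. So if $\rho^2\le q$, then

$$H_0(\nu)\le\|T_\rho\ell_0-1\|_2^2\le(\rho^2/q)^2(e-1)\le140\rho^4L^2 .$$

If $\rho^2>q$, then $H_0(\nu)\le\rho^2L\le9\rho^4L^2$. ∎

### C. A Potential Function for an Arbitrary Target

Fix $0<\delta\le1/16$, and write $\beta=1-\delta$ and $c=1-2\delta$. Let $B$ be a Borel set of positive volume. The probability that one Gaussian step of variance $v$ leads from $x$ into $B$ is $p(x,v)=P_v1_B(x)$. Define

$$\Psi_0(x,v)=P_{\delta v}\big[\ln P_{\beta v}1_B\big](x),$$

$$\Psi(x,v)=c\,\inf_y\Big\{\Psi_0(x+y,v)+\frac{\|y\|^2}{2\delta v}\Big\}.\tag{5}$$

The variable $v$ will be the variance that a lineage has still to spend.

*Lemma 3:* The infimum in (5) is attained, $\Psi$ is continuous, and

$$\ln p(x,v)\le\Psi(x,v)\le c\ln p(x,v).\tag{6}$$

*Proof:* Jensen's inequality and (G3) with $g=1_B$ give

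$$\beta^{-1}\ln p\le\Psi_0\le\ln p.\tag{7}$$

Taking $y=0$ proves the upper bound in (6). A Gaussian change of measure gives

$$p(x,v)=\mathbb E\big[1_B(x+y+\sqrt vG)\,e^{-\langle y,G\rangle/\sqrt v-\|y\|^2/(2v)}\big].$$

Hölder's inequality then gives the standard Harnack estimate

$$\ln p(x,v)\le\vartheta\ln p(x+y,v)+\frac{\vartheta\|y\|^2}{2(1-\vartheta)v},\qquad0<\vartheta<1.\tag{8}$$

The choice $\vartheta=c/\beta$, together with (7), proves the lower bound in (6).

The choice $\vartheta=1/2$ gives $0\ge\ln p(x+y,v)\ge2\ln p(x,v)-\|y\|^2/v$. Dominated convergence now shows that $\Psi_0$ is continuous. Since $1/(2\delta)>1/\beta$, the expression in braces in (5) tends to infinity with $\|y\|$, locally uniformly in $(x,v)$. This proves attainment and continuity. ∎

To treat all step lengths together, we divide $(0,v)$ into short intervals. For $j\in\mathbb Z$, put

$$o_j=(1+\delta/2)^j,\qquad r_j=\frac{v\,o_j}{1+o_j},\qquad\theta_j=\frac1\delta\ln(1+o_j)=\frac1\delta\ln\frac v{v-r_j}.$$

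A direct calculation gives

$$r_{j+1}-r_j\le\tfrac\delta2\min\{r_j,\ v-r_j\}.\tag{9}$$

The next lemma is the main step. It compares the change of $\Psi$ with a quadratic expression of the form used in (3).

*Lemma 4:* Fix $x\in\mathbb R^d$ and $v>0$. There are a vector $a\in\mathbb R^d$ and numbers $\chi_j\in(0,1)$, all deterministic, with the following property. Put

$$\Delta(w)=\Psi(x+Zw,\ v-\|w\|^2)-\Psi(x,v),$$

$$\Lambda(w)=\langle a,Zw\rangle-\tfrac\beta2\|a\|^2\|w\|^2,$$

$$D_j=\sup\{\Delta(w)-\chi_j\Lambda(w):\ r_j\le\|w\|^2\le r_{j+1}\}.$$

Then, with $C_1=2244$, for every $j$ and every $L\ge\lambda$,

$$\Pr\big(D_j>4\lambda\theta_j+\min\{4L,\ C_1\theta_jL^2\}\big)\le e^{\lambda-L}.\tag{10}$$

*Proof:* Let $y$ attain the infimum in (5), and put $a=-cy/(\delta v)$. Fix $j$, and write $r=r_j$ and $r'=r_{j+1}$. Define

$$\tau=\delta v+\beta r,\qquad b=\beta r-\delta r',\qquad\chi_j=\frac{\delta v}{\delta v+b}.$$

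By (9), we have $b\ge(c-\delta^2/2)r$ and $c\beta r'\le c(1-\delta/2)r$. Also $\tau=r+\delta(v-r)$. Consequently

$$b\ge c\beta r',\qquad\delta v+b\ge c\tau,\qquad\tau-r'\ge\tfrac\delta2(v-r)>0.\tag{11}$$

Suppose that the event $\mathcal E$ in (10) has probability greater than $e^{\lambda-L}$. By continuity, the supremum defining $D_j$ may be taken over a countable set. So on $\mathcal E$ we can choose $w=w(Z)$ measurably, with $r\le\|w\|^2\le r'$, such that $\Delta(w)-\chi_j\Lambda(w)$ exceeds the threshold in (10). We shall show that its conditional mean does not exceed this threshold.

Write $\mathbb E'$ for expectation given $\mathcal E$, and put $\mu=\mathbb E'[Zw]$. Let $\nu$ be the conditional law of

$$\big(Zw+\sqrt{\tau-\|w\|^2}\,G\big)/\sqrt\tau .$$

Its mean is $\mu/\sqrt\tau$, and $H(\nu)$ is finite by Lemma 1.

*Step 1: the change of $\Psi_0$.* Let $g=P_{\beta(v-r)}1_B$. Moving the variance $\beta(\|w\|^2-r)$ inside the logarithm by Jensen's inequality gives

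$$\Psi_0(\cdot,\ v-\|w\|^2)\le P_{\tau-\|w\|^2}\ln g .$$

Fix $y'\in\mathbb R^d$, and let $\nu'$ be $\nu$ translated by $(y'-y)/\sqrt\tau$. Put $\vartheta=\beta r/\tau$. By (G1),

$$\begin{aligned}\mathbb E'\Psi_0(x+y'+Zw,\ v-\|w\|^2)&\le\int\ln g(x+y+\sqrt\tau z)\,\nu'(dz)\\&\le\frac{H(\nu')}\vartheta+\frac1\vartheta\ln P_\tau(g^\vartheta)(x+y).\end{aligned}$$

We have $(1-\vartheta)\tau=\delta v$ and $P_{\vartheta\tau}g=P_{\beta v}1_B$. By (G3), the last term is at most $\Psi_0(x+y,v)$. Hence

$$\mathbb E'\Psi_0(x+y'+Zw,\ v-\|w\|^2)\le\Psi_0(x+y,v)+\frac{\tau H_0(\nu)}{\beta r}+\frac{\|\mu+y'-y\|^2}{2\beta r}.\tag{12}$$

*Step 2: the change of $\Psi$.* Use $y'$ in (5) at the new point. Its penalty is at most $\|y'\|^2/(2\delta(v-r'))$, and

$$\min_{y'}\Big\{\frac{\|\mu+y'-y\|^2}{2\beta r}+\frac{\|y'\|^2}{2\delta(v-r')}\Big\}=\frac{\|\mu-y\|^2}{2(\delta v+b)} .$$

Since $c\le\beta$, (12) gives

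$$\begin{aligned}\mathbb E'\Delta(w)&\le\frac\tau rH_0(\nu)+\frac{c\|\mu-y\|^2}{2(\delta v+b)}-\frac{c\|y\|^2}{2\delta v}\\&=\frac\tau rH_0(\nu)+\frac{c\|\mu\|^2}{2(\delta v+b)}+\chi_j\Big(\langle a,\mu\rangle-\frac b{2c}\|a\|^2\Big).\end{aligned}$$

Put $\rho^2=r/\tau$. The first two inequalities in (11) yield

$$\mathbb E'[\Delta(w)-\chi_j\Lambda(w)]\le\rho^{-2}H_0(\nu)+\tfrac12\|\bar\nu\|^2\le\rho^{-2}H(\nu).\tag{13}$$

*Step 3: the remainder.* Note that $\rho^2\le r/(\delta v)\le\theta_j$.

Suppose first that $\rho\le1/2$. Apply Lemma 1 to the weight $w/(2\sqrt r)$, with $h=1/2$. The resulting density satisfies $\|\ell\|_2^2\le2^\lambda/\Pr(\mathcal E)\le e^L$, and $\nu=(T_{2\rho}\ell)\gamma$. By Lemma 2, the middle expression in (13) is at most $4L$. It is also at most

$$2240\rho^2L^2+4\rho^2L\le C_1\theta_jL^2 .$$

Suppose next that $\rho>1/2$. By (11) and Bernoulli's inequality,

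$$\frac\tau{\tau-r'}\le2\Big(1+\frac{o_j}\delta\Big)\le2e^{\theta_j}.$$

Lemma 1, applied to $w/\sqrt\tau$, gives $H(\nu)\le L+\lambda\theta_j$. So (13) is at most $4L+4\lambda\theta_j$. Moreover $4L\le C_1\theta_jL^2$, because $\theta_j>1/4$.

In both cases the conditional mean is at most the threshold in (10). This contradicts the choice of $w$. ∎

### D. Drift of the Potential

The remainder in Lemma 4 can be charged to the decrease of $\ln v$. For a constant $A>0$, define

$$U(x,v)=v^Ae^{\delta\Psi(x,v)}\quad(v>0),\qquad U(x,v)=0\quad(v\le0).$$

*Lemma 5:* There is a number $A=A(\lambda,\delta)\le C_2(\lambda+\ln(1/\delta))^2$, with $C_2$ an absolute constant, such that the following holds. For every weight set $\mathcal W$, every $x$ and all $v,\sigma>0$,

$$\mathbb E\sup_{w\in\sigma\mathcal W}U(x+Zw,\ v-\|w\|^2)\le e^{\delta\Gamma}U(x,v),\tag{14}$$

where $\Gamma=(1+4\delta)\varphi(\mathcal W)+\delta$.

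*Proof:* Let $A=4\lambda+C_1L_0^2$, where $L_0\ge\lambda$ is chosen below. Put $\xi_j=(D_j-A\theta_j)_+$ and $\xi=\sup_j\xi_j$. We first show that $\xi$ is small.

Let $L-\lambda$ be a standard exponential variable. By (10), $\xi_j$ is stochastically dominated by

$$\zeta_j=\big(\min\{4L,\ C_1\theta_jL^2\}-C_1\theta_jL_0^2\big)_+ .$$

This variable vanishes unless $L>L_0$ and $\theta_j<L$. It always satisfies

$$e^{\zeta_j/8}-1\le\tfrac18C_1\theta_jL^2e^{L/2}.$$

Since $\theta_j\le o_j/\delta$, we have $\sum_{j\le0}\theta_j\le3/\delta^2$. For $j\ge1$ we have $\theta_j\ge j/3$. The sum of all $\theta_j$ below $L$ is therefore at most $3/\delta^2+3L^2\le6L^2/\delta^2$. It follows that

$$\mathbb Ee^{\xi/8}-1\le\sum_j\mathbb E(e^{\zeta_j/8}-1)\le\frac{C_1e^\lambda}{\delta^2}\int_{L_0}^\infty L^4e^{-L/2}\,dL\le\frac\delta8,\tag{15}$$

if $L_0$ is a sufficiently large absolute multiple of $\lambda+\ln(1/\delta)$.

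For $r_j\le\|w\|^2\le r_{j+1}$, the definitions give

$$\frac{U(x+Zw,\ v-\|w\|^2)}{U(x,v)}\le e^{\delta(\Delta(w)-A\theta_j)}\le e^{\delta(\chi_j\Lambda(w)+\xi)}.\tag{16}$$

Write $Z^{\mathsf T}a=\|a\|N$, with $N$ standard Gaussian in $\mathbb R^\lambda$, and put

$$F(N)=\sup_{w\in\mathcal W}\Big(u\langle w,N\rangle-\frac\beta2u^2\|w\|^2\Big).$$

We choose $u$ so that the ratio in (16) is at most $e^{\delta(F(N)+\xi)}$ for all $w\in\sigma\mathcal W$. Weights with $\|w\|^2\ge v$ give ratio $0$ and can be ignored.

- For a plus set, take $u=\sigma\|a\|$. Then $F\ge0$, which covers $w=0$. For the other weights, $\chi_j\Lambda(w)\le\max\{\Lambda(w),0\}\le F(N)$.
- For a comma set, one index $j$ serves all weights. Take $u=\chi_j\sigma\|a\|$ and use $\chi_j^2\le\chi_j$.

Let $\eta=\delta/(1-8\delta)\le2\delta$. By (G4) and a rescaling of $u$ in (3),

$$\ln\mathbb Ee^{\eta F(N)}\le\eta\,\mathbb E\sup_{w\in\mathcal W}\Big(u\langle w,N\rangle-\frac{\beta-\eta}2u^2\|w\|^2\Big)\le\frac{\eta\,\varphi(\mathcal W)}{1-3\delta}.$$

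Hölder's inequality and (15) now give

$$\mathbb Ee^{\delta(F(N)+\xi)}\le\big(\mathbb Ee^{\eta F(N)}\big)^{1-8\delta}\big(\mathbb Ee^{\xi/8}\big)^{8\delta}\le\exp\Big(\frac{\delta\varphi(\mathcal W)}{1-3\delta}+\delta^2\Big).$$

Since $1/(1-3\delta)\le1+4\delta$, this proves (14). ∎

### E. Probability of Reaching a Set

Let $S\subset\mathbb R^d$ be nonempty and compact, and let $S_\varepsilon$ be its closed $\varepsilon$-neighbourhood. From now on take $B=S_\varepsilon$, and define

$$p_0=\sup_{v>0}\ \mathbb E\max_{x\in X_0}p(x,v).$$

This is the chance of reaching $S_\varepsilon$ by one Gaussian mutation, with the best variance and the best initial parent. If $X_0$ consists of $n$ uniform points of $\mathcal D$, then $p_0\le n\operatorname{vol}(S_\varepsilon)/\operatorname{vol}(\mathcal D)$.

For $V>0$, let $\mathcal H_t(S,V)$ be the event that $X_0$ meets $S$, or that some $i<t$ and $w\in\mathbb R^\lambda$ satisfy

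$$x_i+Z_iw\in S,\qquad s(x_i)+\|w\|^2\le V.\tag{17}$$

*Theorem 1:* Let $0<\delta\le1/16$, and take $A$ and $\Gamma$ from Lemma 5. For every instance of Algorithm 1, every nonempty compact $S$, all $\varepsilon,V>0$ and all $t\ge1$,

$$\Pr(\mathcal H_t(S,V))\le3te^\lambda\Big(2+\frac{4dV}{\varepsilon^2}\Big)^{A+1}\big(e^{\Gamma t}\,p_0^{\,1-2\delta}\big)^\delta.\tag{18}$$

*Proof:* For a fixed $v>0$, put

$$U_i(v)=\max_{x\in X_i}U(x,\ v-s(x)).$$

Condition on the past, including the choice of $x_i$ and $\sigma_i$. If $s(x_i)\ge v$, all children have potential zero, so $U_{i+1}(v)\le U_i(v)$.

Otherwise, let $K$ be the supremum over $Y_i$ of the ratio between a child's potential and its parent's. For a plus set $K\ge1$, and for a comma set only children survive. In both cases $U_{i+1}(v)\le KU_i(v)$. By Lemma 5, the conditional mean of $K$ is at most $e^{\delta\Gamma}$. Induction, (6) and Jensen's inequality give

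$$\mathbb EU_i(v)\le e^{\delta\Gamma i}v^Ap_0^{\delta c}.$$

Define

$$\hat U_i(v)=\sup_{w\in\mathbb R^\lambda}U(x_i+Z_iw,\ v-s(x_i)-\|w\|^2).$$

One more application of Lemma 5, with the weight set $\mathbb R^\lambda$, yields

$$\mathbb E\hat U_i(v)\le e^\lambda e^{\delta\Gamma i}v^Ap_0^{\delta c}.\tag{19}$$

Let $h=\varepsilon^2/(4d)$ and $J=\lfloor V/h\rfloor+2$. If $x\in S$ and $h\le v'\le2h$, Markov's inequality gives $p(x,v')\ge1/2$. By (6), $U(x,v')\ge h^A/2$.

If (17) holds, some $j\in\{1,\dots,J\}$ satisfies

$$h\le jh-s(x_i)-\|w\|^2\le2h .$$

For that $j$ we have $\hat U_i(jh)\ge h^A/2$. Apply Markov's inequality to (19), and sum over $i<t$ and $j\le J$. The probability that (17) ever holds is then at most $2te^\lambda J^{A+1}e^{\delta\Gamma t}p_0^{\delta c}$.

Finally, $X_0$ meets $S$ with probability at most $2p_0\le2p_0^{\delta c}$. Adding the two bounds proves (18). ∎

Theorem 1 is a finite-time statement. If the event has probability at least $1/2$, then

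$$(1-2\delta)\ln\frac1{p_0}\le\Gamma t+\frac1\delta\Big[(A+1)\ln\Big(2+\frac{4dV}{\varepsilon^2}\Big)+\lambda+\ln6t\Big].$$

Each generation contributes little more than $\varphi(\mathcal W)$. The other term depends only logarithmically on the dimension and on the range of scales.

### F. Upper Bound on the Average Convergence Rate

*Theorem 2:* There are absolute constants $c_0,C>0$ with the following property. For Algorithm 1 with weight set $\mathcal W\subset\mathbb R^\lambda$, suppose that:

1. $f$ is $\alpha$-Hölder on $\mathcal D$, with $0<\alpha\le1$, and has volume exponent $\kappa$;
2. $k=\alpha\kappa\ge1$ and $\delta:=(\lambda+\ln k)/\sqrt k\le c_0$;
3. almost surely, no initial individual is optimal and the run is bounded.

Write $\varphi=\varphi(\mathcal W)$. Then

$$\limsup_{t\to\infty}R_t\le\frac{\varphi+C(1+\varphi)\delta}{\kappa}.\tag{20}$$

The same bound holds almost surely for $\limsup_t t^{-1}\ln(1/\hat e_t)$.

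*Proof:* Take $c_0\le1/16$, and let $A$ and $\Gamma$ be as in Lemma 5. Since $\ln(1/\delta)\le\ln k$, we have $A+1\le(C_2+1)\delta^2k$. So for small $c_0$ and large $C$, every $\omega$ greater than the right side of (20) satisfies

$$\kappa\omega\Big(1-2\delta-\frac{2(A+1)}{\delta k}\Big)>\Gamma.\tag{21}$$

Fix such an $\omega$. We prove that almost surely $\hat e_t>e^{-\omega t}$ for all large $t$. For this purpose we may condition on $X_0$. Put

$$S^t=\{x\in\mathcal D:e(x)\le e^{-\omega t}\},\qquad\varepsilon_t=e^{-\omega t/\alpha}.$$

Let $B^t$ be the closed $\varepsilon_t$-neighbourhood of $S^t$. In the steps below, implied constants do not depend on $t$.

*Step 1: the target is small.* Choose a closed ball in $\mathcal D$ with centre $z$ and radius $r_0$. For large $t$, the number $\eta=\varepsilon_t/r_0$ is at most $1/2$. If $x\in S^t$ and $\|y\|\le\varepsilon_t$, then

$$(1-\eta)(x+y)+\eta z=(1-\eta)x+\eta\Big(z+\frac{1-\eta}\eta y\Big).$$

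This point lies in $\mathcal D$, within distance $\eta\operatorname{diam}\mathcal D$ of $x$. Its error is therefore $O(e^{-\omega t})$. Thus a homothetic copy of $B^t$, with ratio at least $1/2$, has volume $O(e^{-\kappa\omega t})$. The same estimate follows for $B^t$.

No initial individual is optimal, so the distance from $X_0$ to $B^t$ is bounded below for large $t$. Beyond a fixed positive distance, the Gaussian density is bounded uniformly in its variance. Hence $p_0=O(e^{-\kappa\omega t})$.

*Step 2: little variance is spent.* Contracting $\mathcal D$ towards an optimum by a factor $\eta$ gives a set of volume $\eta^d\operatorname{vol}(\mathcal D)$ on which the error is $O(\eta^\alpha)$. This forces $k\le d$. Condition 2 then gives $\lambda\le d$.

Let $m_i>0$ be the least singular value of $Z_i$. It is at least $\lambda^{-1/2}$ times the least distance from a column to the span of the other columns. Each such distance stochastically dominates the absolute value of a standard normal variable. So $\Pr(m_i\le i^{-2})=O(i^{-2})$, and almost surely $m_i>i^{-2}$ for all large $i$.

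Let $M<\infty$ be the diameter of $\mathcal D\cup\bigcup_iX_i$. A step $Z_iw$ from $x_i$ to a selected or feasible point has $\|w\|\le M/m_i$. A lineage takes at most one step per generation, and

$$\sum_{i<t}M^2/m_i^2\le t^6$$

for all large $t$, almost surely. For those $t$, the inequality $\hat e_t\le e^{-\omega t}$ implies $\mathcal H_t(S^t,t^6)$.

*Step 3: conclusion.* Theorem 1 and Step 1 give

$$\Pr(\mathcal H_t(S^t,t^6))\le t^{O(1)}\exp\Big\{t\Big[\frac{2(A+1)\omega}\alpha+\delta\Gamma-\delta(1-2\delta)\kappa\omega\Big]\Big\}.$$

The bracket is negative by (21). By the Borel–Cantelli lemma and Step 2, almost surely $\hat e_t>e^{-\omega t}$ for all large $t$.

This also holds without the conditioning on $X_0$. Consequently $e_t\ge\frac12e^{-\omega t}$ for large $t$, and

$$\limsup_{t\to\infty}R_t\le1-e^{-\omega}\le\omega .$$

Letting $\omega$ decrease to the right side of (20) along a sequence proves both claims. ∎

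Theorem 2 contains no condition on the adaptation rule. Even complete knowledge of the landscape cannot raise the ACR of Algorithm 1 above (20).

## V. CASE STUDIES

### A. Sphere Function

Let $f(x)=\|x\|^2$, and let $\mathcal D$ be the unit ball of $\mathbb R^d$. Here $\alpha=1$ and $\kappa=d/2$. The following classical calculation, included for completeness, shows that the leading constant in (20) cannot be reduced for any weight set.

*Proposition 1:* Start from a single point $x_0\in\mathcal D\setminus\{0\}$.

1. Let $0<\varepsilon<\varphi(\mathcal W)$. For all large $d$, some instance of Algorithm 1 has almost surely bounded runs and satisfies $R_t\ge(\varphi(\mathcal W)-\varepsilon)/\kappa$ for all $t\ge1$.
2. If $\mathcal W=\mathbb R^\lambda$ and $\lambda<d$, exact minimization over $Y_t$ gives $R_t=\lambda/d=\lambda/(2\kappa)$.

*Proof:* Choose $u>0$ for which the expectation in (3) is at least $\varphi(\mathcal W)-\varepsilon/2$. Use $\sigma_t=u\|x_t\|/d$, and select a point of $Y_t$ of least norm.

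Put $N=-Z_t^{\mathsf T}x_t/\|x_t\|$. Let $w=w(N)$ be a measurably chosen point of $u\mathcal W$ nearest to $N$. It maximizes $\langle w,N\rangle-\|w\|^2/2$ over $u\mathcal W$, and $\|w\|\le2\|N\|+O(1)$.

The components of $Z_t$ orthogonal to $x_t$ are independent of $N$. Comparing $x_{t+1}$ with the candidate $x_t+\|x_t\|Z_tw/d$ gives

$$\begin{aligned}\frac{\mathbb E[\|x_{t+1}\|^2\mid x_t]}{\|x_t\|^2}&\le1-\frac2d\mathbb E\langle w,N\rangle+\frac{(d-1)\mathbb E\|w\|^2+\mathbb E\langle w,N\rangle^2}{d^2}\\&\le1-\frac2d\Big(\varphi(\mathcal W)-\frac\varepsilon2\Big)+O(d^{-2}).\end{aligned}$$

For large $d$, this is at most $1-(\varphi(\mathcal W)-\varepsilon)/\kappa$. Then $\|x_t\|^2$ is a nonnegative supermartingale, so the run is almost surely bounded. Also $\hat e_t\le\|x_t\|^2$, because a point outside $\mathcal D$ has larger norm than $x_0$. This proves the first claim.

In the second case, $x_{t+1}$ is the projection of $x_t$ onto a uniformly random subspace of dimension $d-\lambda$. Hence $e_t=(1-\lambda/d)^te_0$. ∎

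### B. Singular and Fractal Optimal Sets

Let $f$ be nonconstant and real analytic near a box $\mathcal D$. The volume of its $\varepsilon$-optimal set has order $\varepsilon^{\kappa_0}$ times a power of $\ln(1/\varepsilon)$. The number $\kappa_0$ is the real log canonical threshold, known in statistics as the learning coefficient [25].

Every $\kappa<\kappa_0$ is a volume exponent. So for fixed $\lambda$, every instance of Algorithm 1 satisfying condition 3 of Theorem 2 obeys

$$\limsup_{t\to\infty}R_t\le(1+o(1))\frac\lambda{2\kappa_0}\qquad(\kappa_0\to\infty).$$

For example, take $f(M_1,M_2)=\|M_1M_2\|_F^2$ for two $n\times n$ matrices, on a box centred at the origin. This is the loss of a two-layer linear network with zero target. Its optima form a singular variety. For even $n$, Aoyagi and Watanabe [26] found $\kappa_0=3n^2/8$. The upper limit of the ACR is therefore at most $(1+o(1))4\lambda/(3n^2)$, even with exact subspace search.

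Analyticity is not needed. Let $K\subset\mathcal D$ be any nonempty compact set of upper box dimension less than $d-n$, and let $f(x)=\operatorname{dist}(x,K)^2$. Covering $K$ by balls of radius $\sqrt\varepsilon$ shows that $n/2$ is a volume exponent. Under the same condition on the run,

$$\limsup_{t\to\infty}R_t\le(1+o(1))\frac\lambda n\qquad(n\to\infty),$$

uniformly in $d$ and $K$. By Proposition 1, $\lambda/n$ is exactly the rate of subspace search on the $n$-dimensional sphere function.

## VI. CONCLUSIONS

This paper gives an upper bound on the ACR of EAs that move along fresh isotropic Gaussian directions. Theorem 1 bounds the probability of reaching any compact set with a given amount of spent variance. Theorem 2 treats bounded runs on Hölder landscapes with $\alpha\kappa$ large compared with $\lambda^2$. It shows that the ACR is asymptotically at most the sphere model's progress rate divided by the volume exponent. Step sizes, weights and survivors may be chosen with full knowledge of the landscape. The classical sphere constants are thus asymptotically best possible over this whole class of problems.

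The absolute constants in the proof are large, so the result gives no useful numerical bound for small volume exponents. The exact optimum in that range remains open, as does the extension to covariance adaptation and momentum.
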